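# HOMOTOPY ALGORITHM FOR BOX-CONSTRAINED LASSO AND THE COMPLEXITY OF DECIDING ITS CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homotopy algorithm for the box-constrained Lasso moves one index at a time, and it converges under assumptions that exclude ties between indices. At a tie it may recover, or it may loop forever. We ask whether one can tell from the data which will happen.

We prove that, in exact arithmetic, it is PSPACE-complete to decide whether the algorithm terminates for all ways of breaking ties. Deciding whether it terminates when ties are broken in cyclic order is also PSPACE-complete. Hardness holds for polynomially bounded integer data and a design of full column rank, even when the requested path is a single segment. It also holds for the classical Lasso. The shortest loop can be exponentially long in the number of variables. The proof further shows that acyclicity of the pivoting digraph of a symmetric positive definite linear complementarity problem is PSPACE-complete.

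**AMS Subject Classification:** 90C20, 90C33, 68Q17

**Key Words:** LASSO, homotopy, box constraints, cycling, PSPACE-completeness

## 1. Introduction

The homotopy method [1, 2] computes the regularization path of the Lasso by changing one index of the active set at each breakpoint. Liang and Wang [3] extended it to box constraints and proved convergence under a unique index assumption and a non-degeneration assumption. They remarked that, without these assumptions, the same index sets may return after $q$ iterations at one value of the parameter. Many ties are nevertheless harmless. It is therefore natural to ask whether the assumptions can be replaced by an exact and testable criterion, and how large $q$ may have to be.

Earlier work on ties mainly provides safe versions of the algorithm. Bringmann et al. [4] solve a nonnegative least squares problem at each breakpoint. Recent methods control the optimality certificate [5] or apply the least-index rule of Murty [6], as in [7]. Moves at a tie are principal pivots for a linear complementarity problem (LCP). Stickney and Watson [8] showed that such pivots can cycle for a symmetric positive definite matrix of order three. These results do not identify the data on which the unmodified algorithm converges.

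The closest complexity result is due to Gärtner and Thomas [9]. For unique sink orientations given by Boolean circuits, they proved that acyclicity is PSPACE-complete and that the shortest cycle can have superpolynomial length. The orientations that come from positive definite symmetric matrices, called D-cubes, form a far smaller class with additional structure [10], so their hardness does not follow. For the simplex method, PSPACE-completeness is known for questions about the route taken by certain terminating pivot rules [11, 12].

In this work, we show that termination of the homotopy algorithm is PSPACE-complete, both for unrestricted and for cyclic tie-breaking. We also extend both results of [9] to D-cubes. The proof lets a clock drive the iteration of a circuit, an idea used in [12]. A Gram matrix is symmetric, so each coupling acts in both directions. We obtain a one-way flow of information from three banks of variables excited in turn, as in parametron logic [13]. The clock is a degenerate variant of the cycle in [8]. Arbitrarily weak signals can stop it, which lets us control every possible order of pivots.

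## 2. The Homotopy Algorithm and Its Pivoting Digraph

We consider the model

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\|x\|_1\quad\text{s.t.}\quad \|Wx\|_\infty\le\kappa, \tag{1}$$

with rational data $A=[a_1\ \dots\ a_n]\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, $W=\mathrm{Diag}(w_i)\ge0$, $\kappa>0$ and $0<\lambda<\|A^Ty\|_\infty$. The classical Lasso is the case $W=0$. The condition $m\le n$ of [3] can always be met by appending zero columns, which the algorithm never selects.

Put $c=A^T(y-Ax)$. The algorithm keeps a partition of the indices into $I_1$ (held at the box), $I_2$ (free) and $I_3$ (held at zero), and signs $\sigma_i=\operatorname{sgn}c_i$ on $I_1\cup I_2$. The direction $d^k$ vanishes outside $I_2$ and solves

$$A_{I_2}^TA_{I_2}\,d^k(I_2)=\sigma(I_2). \tag{2}$$

The point $x=x^k+\gamma d^k$ is optimal for the parameter $\lambda^k-\gamma$ as long as

$$\begin{cases}\sigma_ic_i\ge\lambda^k-\gamma,& i\in I_1,\\ \sigma_ix_i\ge0,\quad w_i\sigma_ix_i\le\kappa,& i\in I_2,\\ |c_i|\le\lambda^k-\gamma,& i\in I_3.\end{cases} \tag{3}$$

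**Algorithm 1.** Homotopy algorithm of [3]

*Step 1.* Put $k=0$, $x^0=0$, $\lambda^0=\|A^Ty\|_\infty$ and $I_3=\{1,\dots,n\}$.

*Step 2.* Compute $d^k$ from (2).

*Step 3.* Let $\gamma^k$ be the largest $\gamma\in[0,\lambda^k-\lambda]$ satisfying (3).

*Step 4.* Put $x^{k+1}=x^k+\gamma^kd^k$ and $\lambda^{k+1}=\lambda^k-\gamma^k$. Stop if $\lambda^{k+1}=\lambda$.

*Step 5.* Choose a *blocking* index, that is, one for which (3) fails just beyond $\gamma^k$. If it is in $I_1\cup I_3$, move it to $I_2$. If it is in $I_2$, move it to $I_1$ or $I_3$ according to the bound it has reached. Increase $k$ and return to Step 2.

Step 3 counts a ratio in [3, (13)] only when its denominator is positive. Without this convention, an index that has just been dropped would be selected again at once.

If $i\notin I_2$ and $a_i$ lies in the column span of $A_{I_2}$, then $c_i$ is a fixed multiple of $\lambda^k-\gamma$ during the step, so $i$ is not blocking. Hence the columns of $A_{I_2}$ stay independent, and (2) has a unique solution.

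A *run* is an execution with any choices in Step 5. The *cyclic rule* chooses the first blocking index after the last moved one in the order $1,\dots,n,1,\dots$, beginning its first scan at index 1.

Now let $M$ be symmetric positive definite of order $n$, and let $b\in\mathbb R^n$. For an index set $B$, let $\xi^B$ vanish outside $B$ and satisfy $(M\xi^B)_i=b_i$ for $i\in B$. Put

$$z^B=\xi^B+b-M\xi^B .$$

An index $i\notin B$ *may enter* if $z_i^B>0$, and an index $i\in B$ *may leave* if $z_i^B<0$. These moves are the arcs of the *pivoting digraph* $\Gamma(M,b)$ on the sets $B$. Elimination gives

$$z_i^{B\cup\{i\}}=\frac{z_i^B}{M_{ii}-M_{iB}M_{BB}^{-1}M_{Bi}},\qquad i\notin B. \tag{4}$$

The denominator is positive, so a move cannot be undone immediately. The digraph is unchanged by multiplying $M$ or $b$ by a positive number, and by passing to $(DMD,Db)$ with $D$ positive diagonal. It is *nondegenerate* if no $z_i^B$ is zero. In that case it is the D-cube of LCP$(M,-b)$ [10].

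Suppose that $A$ has full column rank and $A^Ty=\lambda^0\mathbf 1$. At $x^k=0$ and $I_2=B$, take $(M,b)=(A^TA,\mathbf 1)$. Then $d^k=\xi^B$, and

$$x_i=\gamma z_i^B\quad(i\in B),\qquad c_i-(\lambda^0-\gamma)=\gamma z_i^B\quad(i\notin B). \tag{5}$$

Thus Algorithm 1 walks in $\Gamma(A^TA,\mathbf 1)$ from $\emptyset$, with steps of length zero, until it reaches a vertex with no outgoing arc.

## 3. Complexity Analysis of Convergence

We study two decision problems for model (1).

**Problem 3.1.** (Unrestricted Convergence). Does every run of Algorithm 1 terminate?

**Problem 3.2.** (Cyclic Convergence). Does Algorithm 1 terminate under the cyclic rule?

**Lemma 3.1.** *Both problems belong to PSPACE.*

*Proof.* The partition and the signs determine $x$ as an affine function of the parameter. Its coefficients have polynomial bit length by Cramer's rule. Each $\lambda^k$ equals $\lambda^0$, $\lambda$, or the value at which an inequality in (3) becomes tight for one such function. Hence a state, including the last moved index, takes at most $p$ bits with $p$ polynomial in the input length. Its successors are computable in polynomial time.

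An infinite run exists if and only if some run has more than $2^p$ iterations. The same holds for the run of the cyclic rule. This can be tested in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem [14]. □

A *conjunctive network* is a map $G:\{0,1\}^\ell\to\{0,1\}^\ell$ given by sets $\Lambda_j$ of pairs $(i,\alpha)$, such that $G(u)_j=1$ if and only if $u_i=\alpha$ for all $(i,\alpha)\in\Lambda_j$. A vector $u$ is *safe* if $G^t(u)_1=0$ for all $t\ge0$. The next lemma is a form of the standard hardness of circuit iteration.

**Lemma 3.2.** *For every language in PSPACE, an input word can be mapped in polynomial time to a conjunctive network $G$ and a vector $u^0$ such that $u^0$ is safe if the word is in the language, and no vector is safe otherwise.*

*Proof.* Take a deterministic polynomial-space machine for the language. Encode its configurations by strings of length $r$, with initial configuration $s_0$. Let $\nu$ be the successor map, extended to fix halting configurations and invalid strings. On triples consisting of a flag bit, a string and a counter $0\le j<2^r$, define

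$$\Psi(e,s,j)=\begin{cases}(0,s_0,0),& s\text{ accepting},\\ (1,s,j),& s\text{ not accepting},\ j=2^r-1,\\ (0,\nu(s),j+1),&\text{otherwise}.\end{cases}$$

If the word is accepted, the orbit of $(0,s_0,0)$ never raises the flag. If it is rejected, every orbit is reset at most once and then raises the flag.

Write a polynomial-size circuit for $\Psi$ as $\Psi_d\circ\dots\circ\Psi_1$, where each layer consists of conjunctions of literals. Put

$$G(v_0,\dots,v_{d-1})=\big(\Psi_d(v_{d-1}),\Psi_1(v_0),\dots,\Psi_{d-1}(v_{d-2})\big),$$

and let bit 1 be the flag of $v_0$. Since $G^d$ acts on the block $v_0$ as $\Psi$, no vector is safe for a rejected word. Let $u^0$ have the blocks $v_0=(0,s_0,0)$ and $v_l=\Psi_l(v_{l-1})$. The first block of $G^t(u^0)$ is $\Psi^{\lceil t/d\rceil}(v_0)$, so $u^0$ is safe for an accepted word. □

We now embed a network $G$ in a pivoting digraph. Subscripts $\phi$ are taken modulo 3.

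**1. Construct the clock.**

The clock has the indices $1,2,3$ and the data

$$A_0=\begin{pmatrix}1&-1&1\\0&2&-1\\0&1&0\end{pmatrix},\quad M_0=A_0^TA_0=\begin{pmatrix}1&-1&1\\-1&6&-3\\1&-3&2\end{pmatrix},\quad b_0=\begin{pmatrix}0\\6\\-3\end{pmatrix}.$$

We have $\det A_0=1$ and

$$M_0^{-1}=\begin{pmatrix}3&-1&-3\\-1&1&2\\-3&2&5\end{pmatrix}.$$

Both $M_0$ and $M_0^{-1}$ have trace 9, so the eigenvalues of $M_0$ lie in $(1/9,9)$. The eight clock states $C\subseteq\{1,2,3\}$ are as follows.

| Name | $C$ | $\xi^C$ | $z^C$ |
|---|---|---|---|
| phase 0 | $C_0=\{1\}$, $C_0'=\emptyset$ | $X_0=(0,0,0)$ | $(0,6,-3)$ |
| phase 1 | $C_1=\{2\}$, $C_1'=\{2,3\}$ | $X_1=(0,1,0)$ | $(1,1,0)$ |
| phase 2 | $C_2=\{1,2,3\}$, $C_2'=\{1,3\}$ | $X_2=(3,0,-3)$ | $(3,0,-3)$ |
| source | $\{3\}$ | $(0,0,-3/2)$ | $(3/2,3/2,-3/2)$ |
| sink | $\{1,2\}$ | $(6/5,6/5,0)$ | $(6/5,6/5,-3/5)$ |

Replace $b_0$ by $b_0+\beta$ with $\beta$ small. Nine arcs do not depend on $\beta$:

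$$C_\phi'\to C_{\phi+1},\qquad \{3\}\to C_\phi',\qquad C_\phi\to\{1,2\}\qquad(\phi=0,1,2). \tag{6}$$

The edge between $C_\phi$ and $C_\phi'$ is called *gate $\phi$*. It is *open*, meaning directed from $C_\phi$ to $C_\phi'$, if $g_\phi(\beta)>0$, and it is reversed if $g_\phi(\beta)<0$. Here

$$g_0(\beta)=-\beta_1,\qquad g_1(\beta)=\beta_2+2\beta_3,\qquad g_2(\beta)=\beta_1-\beta_2-2\beta_3. \tag{7}$$

This follows from (4) and the identities $z_1^{\emptyset}=-g_0(\beta)$, $z_3^{\{2\}}=g_1(\beta)/2$ and $z_2^{\{1,2,3\}}=-g_2(\beta)$.

**2. Construct three banks.**

The bank $V_\phi$ consists of $2\ell$ indices $[j,\alpha]_\phi$, with $1\le j\le\ell$ and $\alpha\in\{0,1\}$. We call these indices *tokens*. The *code* of $u$ in $V_\phi$ is $\{[j,u_j]_\phi:1\le j\le \ell\}$. A token of $V_\phi$ is *enabled* at $B$ according to the following rules.

- $[j,1]_1$ is enabled if $[i,\alpha]_0\in B$ for all $(i,\alpha)\in\Lambda_j$.
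- $[j,0]_1$ is enabled if $[i,1-\alpha]_0\in B$ for some $(i,\alpha)\in\Lambda_j$.
- $[j,\alpha]_2$ is enabled if $[j,\alpha]_1\in B$.
- $[j,\alpha]_0$ is enabled if $[j,\alpha]_2\in B$ and $[j,1-\alpha]_2\notin B$, except that $[1,1]_0$ is never enabled.

For $v\in V_\phi$, each rule has the form

$$\sum_{v'\in B\cap V_{\phi-1}}\omega_{vv'}>t_v,$$

with $\omega_{vv'}\in\{0,\pm1\}$, $t_v\in\mathbb Z+\frac12$ and $|t_v|\le2\ell$. Let $\Omega$ be the symmetric matrix with $\Omega_{vv'}=\Omega_{v'v}=\omega_{vv'}$ for $v\in V_\phi$, $v'\in V_{\phi-1}$, and with zeros within each bank.

**3. Couple the banks to the clock.**

Let $\varepsilon>0$ be small. Below, the constants in $O(\cdot)$ are bounded by a fixed polynomial in $\ell$, uniformly in $B$ and $G$. We may therefore take $1/\varepsilon$ to be a sufficiently large integer that is polynomial in $\ell$.

Define affine functions $h_\phi(\xi)=p_\phi^T\xi+q_\phi$ on $\mathbb R^3$ by

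$$h_\phi(X_\phi)=0,\quad h_\phi(X_{\phi+1})=1,\quad h_\phi(X_{\phi+2})=\varepsilon,\quad g_{\phi+1}(p_\phi)=\varepsilon^2. \tag{8}$$

This system has a unique solution. Indeed, an affine function vanishing at $X_0,X_1,X_2$ is a multiple of $\xi_1+\xi_3$, and no $g_\phi$ vanishes at $(1,0,1)$. Up to terms $O(\varepsilon)$, the solution is given by the next table.

| $\phi$ | $p_\phi$ | $q_\phi$ | $g_{\phi+2}(p_\phi)$ | $h_\phi$ at the source | $h_\phi$ at the sink |
|---|---|---|---|---|---|
| 0 | $(-1/2,\,1,\,-1/2)$ | $0$ | $-1/2$ | $3/4$ | $3/5$ |
| 1 | $(2/3,\,0,\,1/3)$ | $0$ | $-2/3$ | $-1/2$ | $4/5$ |
| 2 | $(0,\,-1,\,1/3)$ | $1$ | $-1/3$ | $1/2$ | $-1/5$ |

For $v\in V_\phi$, let column $v$ of $P$ be $p_\phi$, and let entry $v$ of the vector $\bar q$ be $q_\phi$. Put $t=(t_v)$, $\beta_0=(\ell-\frac12)(-\frac12,-1,0)^T$ and

$$M=\begin{pmatrix}M_0&\varepsilon^2P\\ \varepsilon^2P^T&I+\varepsilon^3\Omega\end{pmatrix},\qquad b=\begin{pmatrix}b_0+\varepsilon^6\beta_0\\ -\varepsilon^2(\bar q+\varepsilon^3t)\end{pmatrix}. \tag{9}$$

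The matrix $M=\mathrm{Diag}(M_0,I)+O(\varepsilon^2)$ is positive definite. The *clock state* of a vertex $B$ is $C=B\cap\{1,2,3\}$.

**Lemma 3.3.** *The digraph $\Gamma(M,b)$ is nondegenerate. Apart from the gates, its clock moves are exactly those in (6). If the clock is at its source or sink, the sign of $z_v^B$ for a token $v$ depends only on $C$ and the bank of $v$. If the clock is in phase $\phi$, then:*

*(a) $z_v^B<0$ for all $v\in V_{\phi-1}\cup V_{\phi+1}$;*

*(b) for $v\in V_\phi$, $z_v^B>0$ if and only if $v$ is enabled;*

*(c) gate $\phi$ is open if and only if $B\cap V_{\phi+1}=\emptyset$ and, when $\phi=1$, also $|B\cap V_0|\ge\ell$.*

*Proof.* Write $\xi^B=(\xi,\varepsilon^2\eta)$, with $\xi\in\mathbb R^3$. The principal submatrices of $M$ have bounded inverses, so $\xi=O(1)$. The token equations then give $\eta=O(1)$. The clock coordinates of $\xi^B$ and $z^B$ are exactly those of the problem $(M_0,b_0+\beta)$ at $C$, where

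$$\beta=\varepsilon^4(\varepsilon^2\beta_0-P\eta).$$

Hence (6) applies, and $\xi=\xi^C+O(\varepsilon^4)$, with $\xi^C$ as in the first table. For a token $v\in V_\psi$, put $\zeta_v=\varepsilon^{-2}z_v^B$. Then

$$\zeta_v=-h_\psi(\xi^C)-\varepsilon^3t_v-\varepsilon^3(\Omega\eta)_v+O(\varepsilon^4). \tag{10}$$

Moreover, $\eta_v=\zeta_v$ for $v\in B$, and $\eta_v=0$ otherwise. The last two columns of the second table are nonzero, which settles the source and the sink.

In phase $\phi$, equations (8) and (10) give

$$\zeta_v=\begin{cases}-1+O(\varepsilon^3),& v\in V_{\phi-1},\\ -\varepsilon+O(\varepsilon^3),& v\in V_{\phi+1}.\end{cases}$$

This proves (a). Substituting these values in (10), we obtain for $v\in V_\phi$

$$\zeta_v=\varepsilon^3\Big(\sum_{v'\in B\cap V_{\phi-1}}\omega_{vv'}-t_v\Big)+O(\varepsilon^4).$$

The bracket has absolute value at least $1/2$, which proves (b). Finally,

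$$\varepsilon^{-4}g_\phi(\beta)=\varepsilon\,g_\phi(p_{\phi+1})\,|B\cap V_{\phi+1}|+\varepsilon^2\big(g_\phi(\beta_0)+|B\cap V_{\phi-1}|\big)+O(\varepsilon^3).$$

By the second table, $g_\phi(p_{\phi+1})<-1/4$. So the right-hand side is negative if $B$ meets $V_{\phi+1}$. Otherwise its sign is that of the bracket, because

$$g_1(\beta_0)=-(\ell-\tfrac12),\qquad g_0(\beta_0)=g_2(\beta_0)=\tfrac12(\ell-\tfrac12).$$

This proves (c). All the signs obtained are strict. □

**4. Add a starting index.**

The tie in (5) requires a positive right-hand side. Let $\hat b$ have clock part $(2,1,3)$ and all token entries equal to $K\varepsilon^2$, where $K$ is a sufficiently large absolute integer. Put $f=\hat b-b$, add an index $*$, and define

$$\tilde M=\begin{pmatrix}1&\varepsilon f^T\\ \varepsilon f&M+\varepsilon^2ff^T\end{pmatrix},\qquad \tilde b=\begin{pmatrix}1/\varepsilon\\ \hat b\end{pmatrix}>0. \tag{11}$$

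The order of $\tilde M$ is $n=6\ell+4$. Since $\tilde M=\mathrm{Diag}(1,M_0,I)+O(\varepsilon)$, its eigenvalues lie in $(1/10,10)$.

**Lemma 3.4.** *The digraph $\Gamma(\tilde M,\tilde b)$ is nondegenerate, and $z_*^B>0$ for all $B$. The vertices containing $*$ induce a copy of $\Gamma(M,b)$. At the other vertices, $z_i^B>0$ for every index $i$ except possibly the clock index 1.*

*Proof.* If $*\in B$, eliminating its variable leaves the matrix $M$ and the right-hand side $\hat b-f=b$. If $*\notin B$, the data for the remaining indices are $(M+\varepsilon^2ff^T,\hat b)$. In both cases the remaining variables are $O(1)$, so $z_*^B=1/\varepsilon+O(\varepsilon)>0$.

Let $*\notin B$. The token entries of $f$ are $O(\varepsilon^2)$. As in Lemma 3.3, the clock coordinates are therefore within $O(\varepsilon)$ of those of $(M_0,(2,1,3)^T)$, and

$$\varepsilon^{-2}z_v^B=K-p_\phi^T\xi+O(\varepsilon)>0\qquad(v\in V_\phi).$$

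For $(M_0,(2,1,3)^T)$, the vectors $z^C$ at $C=\emptyset,\{1\},\{2\},\{3\},\{1,2,3\}$ are, respectively,

$$(2,1,3),\quad(2,3,1),\quad(\tfrac{13}6,\tfrac16,\tfrac72),\quad(\tfrac12,\tfrac{11}2,\tfrac32),\quad(-4,5,11).$$

These five states meet all twelve edges of the cube. By (4), no coordinate vanishes at any clock state, and the second and third coordinates are always positive. □

Given $u^0\in\{0,1\}^\ell$, we list the indices in the order

$$\text{code of }u^0\text{ in }V_0,\quad *,\quad\text{rest of }V_0,\quad 2,\quad V_2,\quad 3,\quad V_1,\quad 1. \tag{12}$$

**Theorem 1.** *The digraph $\Gamma(\tilde M,\tilde b)$ has the following properties.*

*(i) If $u^0$ is safe, the cyclic rule with the order (12), started at $\emptyset$, never stops.*

*(ii) If the digraph has a directed cycle of length $q$, then $G^p(u)=u$ for some safe vector $u$ and some $1\le p\le q$.*

*Proof.* (i) By Lemma 3.4, the code of $u^0$ in $V_0$ enters first, and then $*$ enters. From now on Lemma 3.3 applies. The clock state is $\emptyset$, and the remaining tokens of $V_0$ are not enabled because $B\cap V_2=\emptyset$.

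Suppose that the scan reaches index 2 with clock state $\emptyset$, with $B\cap V_1=\emptyset$, and with $B\cap V_0$ equal to the code of a safe vector $u$. Lemma 3.3 determines the next moves.

1. Index 2 enters and phase 1 begins. The bank $V_2$ is emptied.
2. Gate 1 is open, so index 3 enters. The code of $G(u)$ enters in $V_1$.
3. Index 1 enters and phase 2 begins. The bank $V_0$ is emptied.
4. Gate 2 is open, so index 2 leaves. The code of $G(u)$ enters in $V_2$.
5. Index 3 leaves and phase 0 begins. The bank $V_1$ is emptied.
6. Gate 0 is open, so index 1 leaves. Since $G(u)_1=0$, the code of $G(u)$ enters in $V_0$.

We are back in the same situation with the safe vector $G(u)$. By induction, the rule never stops.

(ii) Every index that moves along a cycle must both enter and leave. By Lemma 3.4, the index $*$ does not move. If $*$ were absent, only the clock index 1 could move, contradicting (4). So the cycle lies in $\Gamma(M,b)$.

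If the clock visits its source or sink, it stays there throughout the cycle by (6). Each token then has a fixed sign, and nothing can move.

Suppose that the clock stays in one phase $\phi$. The banks $V_{\phi-1}$ and $V_{\phi+1}$ can only lose tokens, so they are constant. By Lemma 3.3(b) and (c), the signs on $V_\phi$ and the direction of the gate are also constant. Again nothing can move.

Hence the clock passes through the phases $0,1,2$ in this order $p$ times, for some $1\le p\le q$. We repeat the cycle periodically. Each visit to phase $\phi$ starts at $C_\phi$ and ends at $C_\phi'$, so it crosses the open gate. At that moment $V_{\phi+1}$ is empty, and it stays empty until the visit ends. Consequently,

$$B\cap V_\phi=\emptyset\quad\text{at the beginning of every visit to phase }\phi. \tag{13}$$

Let $S=B\cap V_0$ at the end of a visit to phase 0. By (13), every token of $S$ entered during this visit. When $[j,\alpha]_0$ enters, $[j,1-\alpha]_2$ is absent. The latter token cannot enter during phase 0, so $[j,1-\alpha]_0$ cannot enter later in the visit. Thus $S$ contains at most one token for each $j$, and it does not contain $[1,1]_0$.

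During the following visit to phase 1, the bank $V_0$ can only lose tokens, and gate 1 is open at some moment. Therefore $|S|\ge\ell$. It follows that $S$ is the code of a vector $u$ with $u_1=0$.

Throughout this visit to phase 1 we have $B\cap V_0\subseteq S$. The rules for $V_1$ are monotone, so only tokens of the code of $G(u)$ can be enabled. By (13), $B\cap V_1$ is contained in this code.

In the next visit to phase 2, a token can enter $V_2$ only if its copy in $V_1$ is present. In the next visit to phase 0, a token can enter $V_0$ only if its copy in $V_2$ is present. By (13), the next set $S$ is therefore contained in the code of $G(u)$. Since it is itself a code, it equals that code.

The successive sets $S$ thus encode $u,G(u),G^2(u),\dots$, all with first bit zero, and $G^p(u)=u$. □

Theorem 2 transfers this construction to model (1).

**Theorem 2.** *Problems 3.1 and 3.2 are PSPACE-complete. More precisely, it is PSPACE-hard to distinguish instances on which every run terminates from instances on which the cyclic rule never terminates. This holds for $W=I$ and for $W=0$, with all the following restrictions:*

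*(a) $A$, $y$, $\lambda$ and $\kappa$ are integral, and $m$ and their entries are bounded by a polynomial in $n$;*

*(b) $A$ has full column rank, and the regularization path on $[\lambda,\lambda^0]$ is one segment;*

*(c) every run satisfies the non-degeneration assumption [3, Assumption 3.2].*

*Proof.* Membership is Lemma 3.1. For hardness, take $(G,u^0)$ from Lemma 3.2 and construct $(\tilde M,\tilde b)$.

Let $L=\mathrm{Diag}(1,A_0,I)$. Both $L$ and $L^{-1}$ are integral, and

$$H=L^{-T}\tilde ML^{-1}=I+O(\varepsilon)$$

is strictly diagonally dominant. Its entries are polynomials in $\varepsilon$ of bounded degree, whose coefficients have bounded denominators. Thus $Q=NH$ is integral for some polynomially bounded positive integer $N$.

Form a matrix $R$ with the following rows. For each $i<j$, take $|Q_{ij}|$ copies of $(e_i+\operatorname{sgn}(Q_{ij})e_j)^T$. For each $i$, take $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge1$ copies of $e_i^T$. Then $R^TR=Q$, and $R$ has at most $\operatorname{tr}Q$ rows.

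Put $N'=6K/\varepsilon$, $D=\mathrm{Diag}(N'/\tilde b_i)$ and $A=RLD$. These are integral. Let $s$ be a positive integer multiple of $\varepsilon^{-2}$. Using one row $e_i^T$ of $R$ for each $i$, choose an integral $y$ with $R^Ty=sL^{-T}\tilde b$. Then

$$A^TA=ND\tilde MD,\qquad A^Ty=sD\tilde b=sN'\mathbf 1 .$$

Hence $\lambda^0=sN'$ and $\Gamma(A^TA,\mathbf 1)=\Gamma(\tilde M,\tilde b)$. Choose $s$ polynomially bounded with $\lambda^0>1+9n\|A\|_F^2$. Put $\lambda=\lambda^0-1$ and $\kappa=10n$, and number the columns in the order (12). This gives (a).

We have $\|Ax\|_2\ge\|LDx\|_2\ge\|x\|_2/3$. So $A$ has full column rank, and every direction satisfies $\|d^k\|_2\le9\sqrt n$. Suppose that the walk described by (5) reaches a vertex with no outgoing arc. For $0\le\gamma\le1$ we then have

$$0\le\gamma d_i^k<\kappa,\qquad 0<c_i\le\lambda^0-\gamma .$$

Thus the next step reaches $\lambda$, and the algorithm stops. Such a vertex exists: it is the support of the minimizer of $\frac12\|Ad\|_2^2-\mathbf 1^Td$ over $d\ge0$. This proves (b).

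Every iteration therefore starts at $\lambda^0$ with $x^k=0$. There the non-degeneration assumption says that no index has both $d_i^k=0$ and $a_i^TAd^k=1$. This is the condition $z_i^B\ne0$, so (c) follows from Lemma 3.4.

If the input word is accepted, the cyclic rule never terminates by Theorem 1(i). If it is rejected, the digraph is acyclic by Theorem 1(ii), and every run terminates. Since PSPACE is closed under complementation, both problems are PSPACE-hard. □

**Corollary 1.** *Given a rational symmetric positive definite matrix $M$ and a rational vector $b$, it is PSPACE-complete to decide whether $\Gamma(M,b)$ is acyclic. Hardness holds for nondegenerate digraphs with $b>0$ and $M$ of condition number below 100.*

*Proof.* A walk of length $2^n$ can be guessed in polynomial space, which gives membership. Hardness follows from Lemmas 3.2 and 3.4 and Theorem 1. □

**Corollary 2.** *For every $r\ge1$ there is an instance with $n=30r+10$ variables, satisfying (a)–(c) of Theorem 2, on which the cyclic rule loops and every loop of every run has at least $2^r$ iterations.*

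*Proof.* Let bit 1 of the network copy itself, and add three blocks. The first holds the binary digits $s_1,\dots,s_r$ of an integer, least significant first. The second receives copies of the $s_j$ and the carries $e_j=\bigwedge_{i<j}s_i$. The third receives $s_j\wedge e_j$ and $\neg s_j\wedge\neg e_j$. The new digit $j$ of the first block is the conjunction of the negations of these two bits, which is their exclusive-or $s_j\oplus e_j$.

Then $\ell=5r+1$, the zero vector is safe, and $G^3$ adds 1 modulo $2^r$ to the first block. If $G^p(u)=u$, then $G^{3p}(u)=u$, so $2^r$ divides $p$. Apply Theorem 1 and the construction in Theorem 2. □

## 4. Concluding Remarks

The convergence assumptions of [3] cannot be replaced by a necessary and sufficient condition that is easy to test. For unrestricted or cyclic tie-breaking, such a condition in NP, in coNP or anywhere in the polynomial hierarchy would make that hierarchy equal to PSPACE. This remains true when the non-degeneration assumption holds and the unique index assumption fails only at $\lambda^0$. By Corollary 2, comparing the current index sets with polynomially many recent ones does not detect all loops.

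The difficulty depends on the tie-breaking rule. On the instances of Theorem 2, the least-index rule always terminates [6]. It differs from the cyclic rule only in restarting each scan at the first index. We have not determined the complexity of termination for other rules, such as choosing the largest violation or the least recently moved index.
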